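\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\SAT}{\mathrm{SAT}}
\newcommand{\NAE}{\mathrm{NAE}}
\newcommand{\COL}{\mathrm{COL}}
\newcommand{\AP}{\mathrm{AP}}

\title{Arithmetic Progression Hypergraphs:\\
Matching the Thresholds of Random $k$-SAT and $k$-NAE-SAT}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mitzenmacher introduced random constraint problems in which the variables of
each constraint form a $k$-term arithmetic progression modulo a prime. For
$k=3$ and density below $3/2$, he showed that NAE-SAT and hypergraph
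2-coloring have solutions with probability bounded away from zero, and he
conjectured that the thresholds are those of the fully random problems. We
prove this conjecture for $k$-NAE-SAT and for $k$-SAT. For every fixed
$k\ge3$, with progressions of nonzero difference, each problem has a sharp
threshold equal to its fully random threshold. For 2-coloring we prove one
direction: the hypergraph is 2-colorable with high probability at every
density below the fully random threshold. The converse for 2-coloring remains
open.
\end{abstract}

\section{Introduction}

\subsection{Thresholds for Arithmetic Progression Problems}

Double hashing replaces $k$ independent random values by a progression
$a,a+b,\ldots,a+(k-1)b$. For several data structures this saves randomness at
no asymptotic cost. Mitzenmacher \cite{Mit} asked whether random constraint
problems are equally insensitive to the change. He used the fact that the
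number of monochromatic 3-term progressions in a 2-coloring of $\Z_n$ depends
only on the sizes of the color classes. This lets the second moment
calculations of Achlioptas and Moore \cite{AM02,AM06} go through for $k=3$.
They show that with $rn$ constraints and $r<3/2$, the progression versions of
NAE-SAT and hypergraph 2-coloring are solvable with probability bounded away
from zero.

That work left three obstacles. The counting identity fails for $k>3$. It is
not clear that Friedgut's sharp threshold argument \cite{Fri} applies, since
the model has few symmetries. Finally, the basic second moment method stops
short of the threshold even for fully random formulas. Mitzenmacher
conjectured that the thresholds are nevertheless sharp and equal to the usual
ones. We are not aware of later progress on these conjectures.

Here we compare the two models directly, in a way that does not require
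knowing where either threshold lies. The comparison goes in both directions for
$k$-NAE-SAT and $k$-SAT, and in one direction for 2-coloring.

\subsection{Model and Background}

Fix $k\ge3$. Variables take values $\pm1$, and a literal is a variable
multiplied by a sign. A clause has $k$ ordered \emph{slots}, each holding a
literal. We consider three problems.
\begin{itemize}
\item In $\SAT$, signs are independent and uniform, and a clause is violated
when all its literals are $-1$.
\item In $\NAE$, signs are independent and uniform, and a clause is violated
when all its literals are equal.
\item In $\COL$, all signs are $+1$, and a clause is violated when all its
literals are equal. This is 2-coloring of the hypergraph whose edges are the
clauses.
\end{itemize}

\begin{definition}
A random formula of density $r>0$ has $n$ variables and $\lfloor rn\rfloor$
independent clauses. In the \emph{standard model}, each clause uses a uniform
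$k$-tuple of distinct variables. In the \emph{AP model}, $n>2k$ is prime, the
variables are indexed by $\Z_n$, and each clause uses
$(a,a+b,\ldots,a+(k-1)b)$ for independent uniform $a\in\Z_n$ and
$b\in\Z_n\setminus\{0\}$.
\end{definition}

Limits in the AP model are along the primes, and ``with high probability''
means with probability $1-o(1)$. Progressions have $b\ne0$ unless we say
otherwise. The model of \cite{Mit} also permits $b=0$, and
Corollary~\ref{cor:trivial} covers that convention.

For each problem $\star$, the standard model has a threshold $r_k^\star$. With
high probability the formula is satisfiable if $r<r_k^\star$ and unsatisfiable
if $r>r_k^\star$. For $\SAT$ this is due to Ding, Sly, and Sun \cite{DSS} for
large $k$ and to Carenini \cite{Car} for all $k\ge3$, with other proofs in
\cite{OAI1,Pan}. For $\NAE$ and $\COL$ it is due to Zakharov \cite{Zak}. Our
argument does not use these theorems, and yields the existence of $r_k^\star$
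along the way.

\subsection{Result Summary and Proof Ideas}

\begin{theorem}\label{thm:main}
Fix $k\ge3$ and $\star\in\{\SAT,\NAE\}$. If $r<r_k^\star$, the AP formula of
density $r$ is satisfiable with high probability. If $r>r_k^\star$, there is an
$\epsilon>0$ such that with high probability every assignment violates at least
$\epsilon n$ of its clauses.
\end{theorem}

\begin{theorem}\label{thm:col}
Fix $k\ge3$. If $r<r_k^\COL$, the AP hypergraph of density $r$ is 2-colorable
with high probability.
\end{theorem}

\begin{corollary}\label{cor:trivial}
Fix $k\ge3$, and let $b$ instead be uniform on all of $\Z_n$. For
$r<r_k^\star$, the probability that a solution exists tends to $1$ for $\SAT$,
to $\exp(-2^{1-k}r)$ for $\NAE$, and to $e^{-r}$ for $\COL$. For $\SAT$ and
$\NAE$ it tends to $0$ when $r>r_k^\star$.
\end{corollary}

Since $r_3^\COL\ge3/2$ \cite{AM06} and $r_3^\NAE\ge1.514$ \cite{ACIM}, these
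statements contain both results of \cite{Mit}. Other estimates for the standard
model transfer as well. By \cite{CP}, the threshold of $k$-AP-NAE-SAT is
\[
2^{k-1}\ln2-\tfrac12\ln2-\tfrac14+o_k(1).
\]
By \cite{CZ}, AP hypergraphs are 2-colorable up to density
$2^{k-1}\ln2-\ln2-o_k(1)$. The threshold of 3-AP-SAT is $r_3^\SAT$, which a
recent preprint \cite{AV} evaluates as $4.26678\ldots$.

We also compare the models above the threshold. Let $X$ be the minimum number
of violated clauses, and let $\mu(r)=\lim\E X/n$ in the standard model. Limits
of this kind go back to \cite{BGT}, and we include the short proof that this
one exists.

\begin{theorem}\label{thm:energy}
Fix $k\ge3$ and $r>0$. In the AP model, $\E X/n\to\mu(r)$ for $\SAT$ and
$\NAE$, and $\limsup\E X/n\le\mu(r)$ for $\COL$.
\end{theorem}

The proof has four steps.
\begin{enumerate}
\item We move the variables, one at a time, onto a random subset of $\Z_n$,
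placing $K$ at each point. A Gowers norm estimate shows that the free energy
barely changes. The estimate uses the argument of Green and Tao \cite{GT} for
products of dual functions; see \cite{BG} for related complexity bounds.
\item The new formula has a block structure. Splitting it into independent
blocks bounds its free energy from below. This is the interpolation method
\cite{GuT,FL,BGT}, which was applied to spatially coupled formulas in
\cite{HMU}.
\item When signs are random, merging the blocks gives a matching upper bound.
Steps 2 and 3 are a sparse analogue of results on balanced Gaussian spin
glasses, where the lower bound is due to Bates and Sohn \cite{BS} and equality
to Chen, Issa, and Mourrat \cite{CIM}. As in \cite{CIM}, the upper bound rests
on a convexity property of a single unbiased variable. We obtain ours by
Fourier analysis in the signs.
\item Free energies cannot detect $o(n)$ violated clauses. We remove these by
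fixing a random set of variables and then releasing it gradually. This step
adapts the counting idea in OpenAI's deletion argument \cite{OAI2}, which is
presented in \cite{Pan} together with related ideas of Carenini. It also uses
the equivalence classes of variables that appear in \cite{Zak}.
\end{enumerate}

\section{Free Energy Argument for AP Formulas}

\subsection{Problem Setup}

Independently of everything else, give each variable $v$ a uniform time
$\omega_v\in(0,1)$ and a uniform value $\xi_v\in\{\pm1\}$. At \emph{level}
$u\in[0,1)$, the variables with $\omega_v\le u$ are \emph{pinned}. An assignment
$\sigma$ is \emph{admissible} if $\sigma_v=\xi_v$ for all pinned $v$. Let
$H(\sigma)$ be the number of violated clauses, and let $X(u)$ be its minimum
over admissible assignments. Then $X(u)$ is nondecreasing and $X(0)=X$.

Fix $\beta>0$. Let $Z$ be the \emph{average} of $e^{-\beta H(\sigma)}$ over
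admissible $\sigma$, and call $\Phi=\E\ln Z$ the free energy. With $N$
variables,
\begin{equation}\label{eq:sandwich}
-\beta X(u)-N\ln2\le\ln Z\le-\beta X(u).
\end{equation}
Adding, deleting, or altering one clause changes $\ln Z$ by at most $\beta$.
Adding an unused variable does not change it. We write $\langle\cdot\rangle$
for the average over independent admissible assignments
$\sigma^1,\sigma^2,\ldots$, each drawn with probability proportional to
$e^{-\beta H}$. The free energy of the AP model is denoted by $\Phi_n^\AP(r,u)$.

\begin{definition}
A \emph{block formula} is specified by disjoint sets of variables
$(V_y)_{y\in Y}$, called blocks, and a measure $\lambda$ on $Y^k$.
Independently for each $(y_1,\ldots,y_k)$, it has a Poisson number of clauses
with mean $\lambda(y_1,\ldots,y_k)$. Slot $i$ of such a clause draws its
variable independently and uniformly from $V_{y_i}$. The formula is
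\emph{$(s,K)$-balanced} if there are $s$ blocks of size $K$ and each of the $k$
marginals of $\lambda$ gives mass $rK$ to every $y\in Y$.
\end{definition}

Let $\varphi_N(r,u)$ be the free energy with one block of size $N$ and total
mass $rN$. This formula can be coupled with the standard model so that they
differ in $O(\sqrt N)$ clauses in expectation. When $N=sK$, it is also the
$(s,K)$-balanced formula with uniform $\lambda$.

\subsection{From Progressions to Blocks}

In this subsection constants may depend on $k,r,\beta$ and on the fixed
integers $K$ and $L$. For $g:\Z_n\to\R$, the Gowers norm is defined by
\[
\|g\|_{U^d}^{2^d}=\E_{z\in\Z_n,\,h\in\Z_n^d}\prod_{w\in\{0,1\}^d}g(z+w\cdot h).
\]
Call $F$ a \emph{dual function with bound $B$} if
$F(z)=\E_{b\in\Z_n}\prod_{0<|i|<k}f_i(z+ib)$ for some functions with
$|f_i|\le B$. We use the generalized von Neumann inequality
\cite[Section 11.1]{TV} for progressions of length $2k-1$. It states that, for
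prime $n>2k$, every such $F$ and every $g$ satisfy
\begin{equation}\label{eq:gvn}
|\E_z\,g(z)F(z)|\le B^{2k-2}\|g\|_{U^{2k-2}}.
\end{equation}

A \emph{placement} is a list $\mathbf x=(x_1,\ldots,x_N)$ of points of $\Z_n$,
possibly with repeats, where $x_v$ is the location of variable $v$. For every
$k$-tuple of variables whose locations form a progression, take an independent
Poisson number of clauses with mean $r/(n-1)$. Let $\Phi(\mathbf x)$ be the
resulting free energy, which does not depend on the order of the list. If
$\mathbf x$ lists each point once, we obtain the AP model with a Poisson number
of clauses, so $\Phi(\mathbf x)=\Phi_n^\AP(r,u)+O(\sqrt n)$.

\begin{lemma}\label{lem:one}
Suppose $\mathbf x$ uses each location at most $L$ times, and put
$\Delta(z)=\Phi(\mathbf x,z)-\Phi(\mathbf x)$. Then
$|\Delta|\le\beta krL^{k-1}$. For every $\epsilon>0$ there are constants
$C_\epsilon,n_\epsilon$, independent of $\mathbf x$, such that for
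$n\ge n_\epsilon$ and all $g:\Z_n\to\R$,
\[
|\E_z\,g(z)\Delta(z)|\le\epsilon\,\E_z|g(z)|+C_\epsilon\|g\|_{U^{2k-2}}.
\]
\end{lemma}

\begin{proof}
Let $w$ be the new variable. The clauses containing $w$ form a Poisson process
whose intensity $\nu_z$ has total mass $d(z)\le D:=krL^{k-1}$. This gives the
first claim.

Take $\langle\cdot\rangle$ with respect to the old clauses, over assignments to
all variables including $w$. This average does not depend on $z$. Let
$\psi_c(\sigma)$ be $e^{-\beta}$ if $\sigma$ violates $c$, and $1$ otherwise.
Then
\[
\Delta(z)=e^{-d(z)}\sum_{j\ge0}\frac1{j!}\int
\E\ln\langle\psi_{c_1}\cdots\psi_{c_j}\rangle\,\nu_z(dc_1)\cdots\nu_z(dc_j).
\]
The logarithm lies in $[-\beta j,0]$. Drop the terms with $j>J$, replace $\ln$
by a polynomial on $[e^{-\beta J},1]$, and then replace $e^{-d}$ by a polynomial
on $[0,D]$. With choices depending only on $\epsilon,\beta,D$, the total error
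is at most $\epsilon/2$ for every $z$. An $\ell$th power of a bracket is an
average over $\sigma^1,\ldots,\sigma^\ell$. What remains is therefore a fixed
finite linear combination of functions
\[
\E\big\langle d(z)^a\,h(z)^j\big\rangle,\qquad\text{where}\quad
h(z)=\int\psi_c(\sigma^1)\cdots\psi_c(\sigma^\ell)\,\nu_z(dc).
\]

Fix $\sigma^1,\ldots,\sigma^\ell$. Group the clauses $c$ by the slot of $w$, by
their signs, and by the vectors $(\sigma^1_v,\ldots,\sigma^\ell_v)$ of the
variables in the other slots. The number of groups is bounded. On each group
the integrand is a constant in $[0,1]$ that does not depend on $z$. The
$\nu_z$-mass of a group is, up to $O(1/n)$, a constant multiple of a dual
function with bound $L$. Indeed, let $f_i(y)$ count the old variables at $y$
that have the vector prescribed for offset $i$ from $w$, and let $f_i=1$ for
unused offsets. The error comes only from including $b=0$. Thus $h$, and
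likewise $d$, is within $O(1/n)$ of a bounded linear combination of dual
functions.

A product of $q$ dual functions with bound $L$ is an average of dual functions
with bound $L^q$. To see this, shift all $q$ differences by a common uniform $b$:
\[
\prod_{t=1}^q\E_{b_t}\prod_i f_{t,i}(z+ib_t)
=\E_{b_1,\ldots,b_q}\,\E_b\prod_iF_i(z+ib),\qquad
F_i(y)=\prod_{t=1}^qf_{t,i}(y+ib_t).
\]
Apply \eqref{eq:gvn} to each term, and then average over the assignments, the
old clauses, and the pins. For large $n$ the $O(1/n)$ errors total at most
$\epsilon/2$.
\end{proof}

We need two routine facts about random sets, which are proved in the appendix.
For nonempty $A\subseteq\Z_n$, put $g_A=(n/|A|)\one_A-1$, so that
$\E_z|g_A(z)|\le2$.

\begin{lemma}\label{lem:sets}
Fix $\delta>0$ and positive integers $d$ and $K$.
\begin{enumerate}
\item[(a)] If $A$ is a uniform subset of $\Z_n$ of a given size at least
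$\delta n$, then $\E\|g_A\|_{U^d}=o(1)$, uniformly in that size.
\item[(b)] Let $Y$ be a uniform subset of size $s=\lfloor n/K\rfloor$, and let
$\lambda_Y$ give mass $rK^k/(n-1)$ to each progression in $Y^k$. There is a
measure $\lambda'_Y$ on $Y^k$, all of whose marginals equal $rK$ at every
point, with $\E\|\lambda_Y-\lambda'_Y\|_1=O(\sqrt n)$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:blocks}
Fix $K$ and let $s=\lfloor n/K\rfloor$. For all three problems,
$\Phi_n^\AP(r,u)$ is within $o(n)$ of an average of free energies of
$(s,K)$-balanced formulas at level $u$.
\end{lemma}

\begin{proof}
Let $N=sK$, and let $x_1,\ldots,x_n$ be a uniform ordering of $\Z_n$.
Independently, choose a uniform $s$-subset $Y$, and form $y_1,\ldots,y_N$ by
concatenating $K$ independent uniform orderings of $Y$. Put
\[
P_j=\E\,\Phi(x_1,\ldots,x_j,y_1,\ldots,y_{N-j}),\qquad 0\le j\le N.
\]
Since $n-N<K$, we have $P_N=\Phi_n^\AP(r,u)+O(\sqrt n)$.

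The placements for $P_j$ and $P_{j+1}$ share
$x_1,\ldots,x_j,y_1,\ldots,y_{N-j-1}$, which use each location at most $K+1$
times. Condition on this shared part and on $Y$, and let $\Delta$ be the
corresponding function from Lemma~\ref{lem:one}. The point $x_{j+1}$ is uniform
on $A=\Z_n\setminus\{x_1,\ldots,x_j\}$. The point $y_{N-j}$ is uniform on the set
$A'$ of points of $Y$ not yet used in the current ordering. Hence
\[
P_{j+1}-P_j=\E\,\E_z\big(g_A(z)-g_{A'}(z)\big)\Delta(z).
\]
Unconditionally, each of $A$ and $A'$ is a uniform subset of $\Z_n$ of a
deterministic size. Both sizes are at least $\delta n$ for all but at most
$(K+1)\delta n$ values of $j$. Lemma~\ref{lem:one} holds for every placement and
every $g$, so the dependence between $\Delta$ and these sets does not matter.
With Lemma~\ref{lem:sets}(a), it gives
\[
|P_N-P_0|\le(4\epsilon+o(1))n+O(\delta n).
\]
As $\epsilon$ and $\delta$ are arbitrary, $P_N-P_0=o(n)$.

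Given $Y$, the placement for $P_0$ yields the block formula with blocks of size
$K$ and measure $\lambda_Y$. Replacing $\lambda_Y$ by $\lambda'_Y$ changes its
free energy by at most $\beta\|\lambda_Y-\lambda_Y'\|_1$, so
Lemma~\ref{lem:sets}(b) completes the proof.
\end{proof}

\subsection{Splitting the Blocks}

For $\rho:Y\to[0,1]$, write
$\lambda[\rho]=\sum\lambda(y_1,\ldots,y_k)\rho(y_1)\cdots\rho(y_k)$. We use the
following form of the interpolation method.

\begin{lemma}\label{lem:interp}
Fix the blocks, the pinned variables, and their values. For all three problems,
if $\lambda[\rho]\le\lambda'[\rho]$ for every $\rho$, then
$\Phi(\lambda)\ge\Phi(\lambda')$.
\end{lemma}

\begin{proof}
Given $\sigma^1,\ldots,\sigma^\ell$ and $p\in\{\pm1\}^\ell$, let $\rho_p(y)$ be
the probability that a random literal from $V_y$, signed as the problem
requires, takes the values $p$ under these assignments. A random clause on
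$(y_1,\ldots,y_k)$ is violated by all $\ell$ assignments with probability
$\sum_p\prod_i\rho_p(y_i)$. The sum is over all $p$ for $\NAE$ and $\COL$, and
over $p=(-1,\ldots,-1)$ alone for $\SAT$.

The derivative of $\Phi$ with respect to a Poisson mean is the expected effect
of one more clause $c$ of that kind, namely
$\E\ln(1-(1-e^{-\beta})\langle\one\{c\text{ is violated}\}\rangle)$. Expanding
the logarithm gives
\[
\frac{d}{dt}\Phi\big(t\lambda+(1-t)\lambda'\big)
=\sum_{\ell\ge1}\frac{(1-e^{-\beta})^\ell}{\ell}\,
\E\Big\langle\sum_p\big(\lambda'[\rho_p]-\lambda[\rho_p]\big)\Big\rangle\ge0.
\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:split}
The following hold for all three problems.
\begin{enumerate}
\item[(a)] An $(s,K)$-balanced formula has free energy at least
$s\varphi_K(r,u)$.
\item[(b)] The limits $\varphi(r,u)=\lim\varphi_N(r,u)/N$ and $\mu(r)$ exist,
and
\[
-\beta\mu(r)-\ln2\le\varphi(r,0)\le-\beta\mu(r).
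\]
\item[(c)] If $r<r'$, then $\varphi(r,u)\ge\varphi(r',0)-C\beta u^k$, where $C$
depends only on $k,r,r'$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Since $\prod_i\rho(y_i)\le\frac1k\sum_i\rho(y_i)^k$, balance gives
$\lambda[\rho]\le rK\sum_y\rho(y)^k$. The right side corresponds to $s$
independent one-block formulas, so Lemma~\ref{lem:interp} applies.

(b) Part (a) gives $\varphi_{sK}\ge s\varphi_K$. Also
$|\varphi_{N+1}-\varphi_N|\le\beta(k+1)r$, since one formula is obtained from the
other by reassigning the slots of one variable and deleting $r$ clauses on
average. Thus $\liminf\varphi_N/N\ge\varphi_K/K$ for every $K$, and the first
limit exists. By \eqref{eq:sandwich}, every limit point of $\E X/N$ in the
standard model lies between $-(\varphi(r,0)+\ln2)/\beta$ and
$-\varphi(r,0)/\beta$. Since $\beta$ is arbitrary, $\mu(r)$ exists and satisfies
the stated bounds.

(c) Condition on the pins in the one-block formula. Regard the unpinned and
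pinned variables as two blocks, of sizes $\theta_0N$ and $\theta_1N$, omitting a
block if it is empty. Choose $\eta\in(0,1)$ with $r(1-\eta)^{1-k}=r'$. By
convexity,
\[
\lambda[\rho]=rN\big(\theta_0\rho(0)+\theta_1\rho(1)\big)^k
\le r'\theta_0N\rho(0)^k+r\eta^{1-k}\theta_1^kN\rho(1)^k.
\]
By Lemma~\ref{lem:interp}, the conditional free energy is at least
$\varphi_{\theta_0N}(r',0)-\beta r\eta^{1-k}\theta_1^kN$. Now $\theta_1\to u$ in
probability, so bounded convergence gives
$\varphi(r,u)\ge(1-u)\varphi(r',0)-\beta r\eta^{1-k}u^k$. The claim follows
because $\varphi(r',0)\le0$.
\end{proof}

\subsection{Merging the Blocks}

In this subsection $u=0$. Consider a formula that is fixed except for the
literals in two disjoint sets of slots $I_1$ and $I_2$. These slots receive
independent uniform signs. Their variables come from disjoint sets $V_1$ and
$V_2$, of sizes $K_1$ and $K_2$, which are used nowhere else. Let
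$\Phi_{\rm sep}$ be the free energy when each slot of $I_i$ draws independently
and uniformly from $V_i$. Let $\Phi_{\rm mix}$ be the free energy when all these
slots draw from $V_1\cup V_2$ instead.

\begin{lemma}\label{lem:merge}
Put $M=K_1+K_2$, $\theta_i=K_i/M$, and $D=|I_1|/K_1+|I_2|/K_2$. If
$\theta_1,\theta_2\ge1/3$, then
$\Phi_{\rm sep}\le\Phi_{\rm mix}+C\beta DM^{2/3}$ for an absolute constant $C$.
\end{lemma}

\begin{proof}
The two free energies differ by at most $\beta DM$, so we may assume that $M$ is
large. We exchange variables one at a time while keeping a reserve of
unassigned slots, a device also used for prescribed degrees in \cite{Sal}.

\emph{Intermediate formulas.} Call $a=(a_0,a_1,a_2)\in\Z_{\ge0}^3$ feasible if
\[
q_i:=K_i-a_i-\theta_ia_0\ge0\qquad(i=1,2).
\]
For feasible $a$, replace $V_1\cup V_2$ by $a_j$ variables of type $j$, for
$j=0,1,2$. Independently, each slot of $I_i$ picks any given variable of type
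$i$ with probability $1/K_i$, and any given variable of type $0$ with
probability $1/M$. With the remaining probability $q_i/K_i$ the slot is
\emph{free}, and its literal is the constant given by its sign. Let $G(a)$ be
the free energy. Then $G(0,K_1,K_2)=\Phi_{\rm sep}$ and
$G(M,0,0)=\Phi_{\rm mix}$.

Let $\be_0,\be_1,\be_2$ be the unit vectors. To pass from $a$ to a feasible
$a+\be_j$, we give the new variable a random set $S$ of free slots, chosen
independently. A variable of type $i\in\{1,2\}$ takes each free slot of $I_i$
with probability $1/q_i$. A variable of type $0$ takes each free slot of $I_i$
with probability $\theta_i/q_i$, for both $i$. In every case $\E|S|\le D$.
Feasibility is preserved by decreasing coordinates, so $G$ is
$\beta D$-Lipschitz in the $\ell_1$ distance. Extend it to $\Z^3$ with the same
constant, by taking $\min_{a'}(G(a')+\beta D\|a-a'\|_1)$ over feasible $a'$.

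\emph{One exchange.} We claim that if $a$ is feasible and $q_1,q_2\ge q\ge4$,
then
\begin{equation}\label{eq:step}
\theta_1G(a+\be_1)+\theta_2G(a+\be_2)\le G(a+\be_0)+4\beta D/q.
\end{equation}
Condition on everything in the formula for $a$ except the uniform vector $\tau$
of signs of the free slots, and write $\ln Z=\Lambda(\tau)$. Let $\tau^S$ be
$\tau$ with the signs in $S$ reversed. After the new variable is added, $Z$
becomes $\frac12(e^{\Lambda(\tau)}+e^{\Lambda(\tau^S)})$. Since $\tau^S$ is also
uniform, the expected gain in $\ln Z$ for a given $S$ is
\[
\Gamma(S)=\E_\tau\ln\cosh\frac{\Lambda(\tau)-\Lambda(\tau^S)}2.
\]
Integrating the classical identity
$\tanh x=\int_0^\infty\frac{\sin(tx)}{\sinh(\pi t/2)}\,dt$ gives
\[
\ln\cosh x=\int_0^\infty\frac{1-\cos(tx)}{t\sinh(\pi t/2)}\,dt.
\]
Let $f_t(\tau)=\exp(\sqrt{-1}\,t\Lambda(\tau)/2)$, with Fourier--Walsh
coefficients $\hat f_t(T)$ indexed by sets $T$ of free slots. By Parseval's
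identity,
\[
\E_\tau\Big[1-\cos\frac{t(\Lambda(\tau)-\Lambda(\tau^S))}2\Big]
=\tfrac12\E_\tau|f_t(\tau)-f_t(\tau^S)|^2
=\sum_{T\neq\emptyset}|\hat f_t(T)|^2\big(1-(-1)^{|S\cap T|}\big).
\]
Consequently
\begin{equation}\label{eq:gain}
\Gamma(S)=\sum_{T\ne\emptyset}w_T\big(1-(-1)^{|S\cap T|}\big)
\end{equation}
with weights $w_T\ge0$ that do not depend on $S$. Each weight is finite, as one
sees by taking $S$ to be a single slot of $T$.

Fix $T$ and put $m_i=|T\cap I_i|$. The mean of $(-1)^{|S\cap T|}$ is
$(1-2/q_i)^{m_i}$ for type $i\in\{1,2\}$, and it is
$\prod_i(1-2\theta_i/q_i)^{m_i}$ for type $0$. Let $\kappa=q/(q-2)$ and
$x=\sum_i2\theta_im_i/q_i$. Using $1-2/q_i\ge e^{-2\kappa/q_i}$ and the
convexity of the exponential, we obtain
\[
1-\sum_i\theta_i\Big(1-\frac2{q_i}\Big)^{m_i}
\le1-e^{-\kappa x}\le\kappa(1-e^{-x})
\le\kappa\Big(1-\prod_i\Big(1-\frac{2\theta_i}{q_i}\Big)^{m_i}\Big).
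\]
Multiply by $w_T$, sum over $T$, and remove the conditioning. The result is
\[
\sum_{i=1}^2\theta_i\big(G(a+\be_i)-G(a)\big)\le\kappa\big(G(a+\be_0)-G(a)\big).
\]
Since $\kappa-1\le4/q$ and $G(a+\be_0)-G(a)\le\beta D$, this proves
\eqref{eq:step}.

\emph{All exchanges.} Put $h=\lceil M^{2/3}\rceil$ and $N=M-h$. Draw types
$i_1,\ldots,i_N\in\{1,2\}$ independently with probabilities $\theta_1,\theta_2$,
and set $a^j=(N-j)\be_0+\be_{i_1}+\cdots+\be_{i_j}$. For $j<N$, the point
$a^j-\be_0$ has
\[
q_i=\theta_i(h+1)-(a^j_i-\theta_ij).
\]
By Chebyshev's inequality, both values are at least $h/6$ except with
probability at most $9M/h^2$. Apply \eqref{eq:step} at $a^j-\be_0$ when they
are, and the Lipschitz bound when they are not. Summing over $j$ gives
\[
\E G(a^N)-G(a^0)\le\beta D\cdot O(M/h+M^2/h^2).
\]
Finally, $a^0$ is at distance $h$ from $(M,0,0)$, and $a^N$ is at expected
distance at most $h+\sqrt M$ from $(0,K_1,K_2)$. All the errors are
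$O(\beta DM^{2/3})$.
\end{proof}

\begin{corollary}\label{cor:merge}
For $\SAT$ and $\NAE$ at level $0$, an $(s,K)$-balanced formula has free energy
at most $\varphi_{sK}(r,0)+C\beta kr\,sK^{2/3}$, for an absolute constant $C$.
\end{corollary}

\begin{proof}
Divide the set of blocks recursively into two parts, as equally as possible,
and merge along the resulting binary tree from the leaves upward. At each stage
a slot draws from the merged set that contains its original block. At the end
we have the one-block formula.

For each merge, condition on the original blocks of all slots and on the
literals not involved, and apply Lemma~\ref{lem:merge}. Balance gives
$\E D=2kr$. At depth $j\le\log_2s$ there are at most $2^j$ merges, involving at
most $sK$ variables in all. By concavity their values of $M^{2/3}$ sum to at
most $2^{j/3}(sK)^{2/3}$. The sum over $j$ is $O(sK^{2/3})$.
\end{proof}

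\subsection{Completing the Comparison}

\begin{proof}[Proof of Theorem~\ref{thm:energy}]
Combine Lemma~\ref{lem:blocks} with Corollary~\ref{cor:split}(a). Letting
$n\to\infty$ and then $K\to\infty$, we find for all three problems that
\begin{equation}\label{eq:lower}
\liminf\Phi^\AP_n(r,u)/n\ge\varphi(r,u).
\end{equation}
For $\SAT$ and $\NAE$, Corollary~\ref{cor:merge} gives in the same way
$\limsup\Phi_n^\AP(r,0)/n\le\varphi(r,0)$. By \eqref{eq:sandwich} and
Corollary~\ref{cor:split}(b), these two inequalities imply, respectively,
\[
\limsup\E X/n\le\mu(r)+\frac{\ln2}\beta
\qquad\text{and}\qquad
\liminf\E X/n\ge\mu(r)-\frac{\ln2}\beta.
\]
Now let $\beta\to\infty$.
\end{proof}

\begin{corollary}\label{cor:pins}
Suppose $r<r'$ and $\mu(r')=0$. For all three problems, in both the AP and the
standard model of density $r$, every fixed $u\in(0,1)$ satisfies
\[
\limsup\E X(u)/n\le Cu^k,
\]
where $C$ depends only on $k,r,r'$.
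\end{corollary}

\begin{proof}
The left side is at most $-\varphi(r,u)/\beta$, by \eqref{eq:sandwich} and, in
the AP model, \eqref{eq:lower}. By Corollary~\ref{cor:split}(b) and (c), this is
at most $Cu^k+(\ln2)/\beta$. Let $\beta\to\infty$.
\end{proof}

\section{Pinning Argument for Satisfiability and 2-Colorability}

\subsection{Removing the Last Violated Clauses}

Corollary~\ref{cor:pins} implies that $X(u)\le u^{5/2}n$ is likely when $u$ is a
small constant. We show that this inequality is likely to persist as $u$ is
repeatedly halved, until its right side falls below $1$.

The argument applies to all three problems and both models. It uses only that
there are $m\le rn$ independent, identically distributed clauses, and that any
two slots of a clause hold a uniform ordered pair of distinct variables. The
first lemma says that $X(u)$ is unlikely to stay at a large value for long.

\begin{lemma}\label{lem:plateau}
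There is an absolute constant $C$ such that, for $n^{-1/2}\le u<u+\delta<1$,
\[
\E\big[X(u)\,\one\{X(u+\delta)=X(u)\}\big]
\le Cm\big((\delta n)^{-2}+u^{8/3}\big).
\]
\end{lemma}

\begin{proof}
For a clause $c$, let $A_c$ be the set of optimal admissible assignments at
level $u$ for the formula without $c$. Call $c$ \emph{critical} if
\begin{enumerate}
\item[(i)] every member of $A_c$ violates $c$, and
\item[(ii)] some member of $A_c$ is admissible at level $u+\delta$.
\end{enumerate}
Suppose $X(u+\delta)=X(u)=j$, and let $\sigma$ be optimal at level $u+\delta$.
Deleting any one of the $j$ clauses $c$ violated by $\sigma$ lowers the optimum
at level $u$ to $j-1$. Hence $\sigma\in A_c$, which gives (ii), and (i) holds
because $X(u)=j$. So there are at least $j$ critical clauses. It now suffices to
show that a given clause $c$ is critical with probability
$O((\delta n)^{-2}+u^{8/3})$.

Condition on the other clauses, on the set $W$ of variables pinned at level
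$u$, and on their values. This determines $A=A_c$. Events (i) and (ii) are then
independent, and we call their conditional probabilities $p_1$ and $p_2$. Say
that $v$ and $w$ are equivalent if $\sigma_v\sigma_w$ is constant over
$\sigma\in A$. Let $b_1,b_2,\ldots$ be the numbers of unpinned variables in the
equivalence classes, and put
\[
R=n^{-2}\sum_{i:\,b_i\ge2}b_i^2.
\]

\emph{The bound on $p_2$.} Fix $\sigma\in A$. On each class, a member of $A$
equals either $\sigma$ or $-\sigma$. Thus (ii) fails if some class receives one
new pin agreeing with $\sigma$ and another disagreeing with it. The unpinned
variables behave independently, and each receives a pin of a specified kind
with probability at least $\delta/2$. If $b_i\ge2$, divide these $b_i$ variables
into two parts of size at least $b_i/3$. With probability at least
$(1-e^{-z})^2$, where $z=\delta b_i/6$, the first part receives an agreeing pin
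and the second a disagreeing pin. Moreover,
\[
\frac1{1-(1-e^{-z})^2}=1+\frac{(e^z-1)^2}{2e^z-1}
\ge1+2\sinh^2(z/2)\ge1+\frac{z^2}2.
\]
Multiplying over the classes gives $p_2\le(1+\delta^2n^2R/72)^{-1}$, and so
\begin{equation}\label{eq:p2}
p_2R\le72(\delta n)^{-2}.
\end{equation}

\emph{The bound on $p_1$.} In all three problems, the literals of a violated
clause are equal. Hence (i) forces the first three variables of $c$ into one
class. The probability that two of these three are unpinned and equivalent is
at most $3R$. Let $\pi(W)$ be the probability that all three are pinned, and
note that $\E\pi(W)=u^3$.

In the remaining case exactly one of the three is unpinned. All of $W$ lies in
one class, so this variable belongs to the unpinned part $B$ of that class. (Take
$B=\emptyset$ if $W=\emptyset$.) The density $\alpha=|B|/n$ satisfies
$\alpha^2\le R+n^{-2}$. For $i\le3$, let $h_i(v)$ be the probability that the
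other two variables lie in $W$, given that slot $i$ holds $v$. Write
$\|h_i\|^2=\E_vh_i(v)^2$. By the inequalities of Cauchy--Schwarz and Young, this
case has probability at most
\[
\sum_{i=1}^3\E_v\one_B(v)h_i(v)\le\sum_{i=1}^3\alpha^{1/2}\|h_i\|
\le3\alpha^2+\sum_{i=1}^3\|h_i\|^{4/3}.
\]
Altogether,
\begin{equation}\label{eq:p1}
p_1\le6R+3n^{-2}+\pi(W)+\sum_{i=1}^3\|h_i\|^{4/3}.
\end{equation}

Given that slot $i$ holds $v$, two independent draws of the other two variables
overlap with probability at most $4/(n-1)$. Averaging over $W$ and using
$u^2\ge1/n$, we get
\[
\E\|h_i\|^2\le u^4+\frac{4u^2}{n-1}\le9u^4.
\]
Jensen's inequality then gives $\E\|h_i\|^{4/3}=O(u^{8/3})$. Since
$n^{-2}\le u^4$, the bounds \eqref{eq:p2} and \eqref{eq:p1} yield
$\E[p_1p_2]=O((\delta n)^{-2}+u^{8/3})$.
\end{proof}

\begin{lemma}\label{lem:repair}
Suppose there is a constant $C_0$ such that $\limsup\E X(u)/n\le C_0u^3$ for
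every fixed $u\in(0,1)$. Then $X(n^{-2/5}/2)=0$ with high probability. In
particular, the formula is satisfiable with high probability.
\end{lemma}

\begin{proof}
Call a level $u$ \emph{good} if $X(u)\le u^{5/2}n$. Let $B_u$ be the event that
$u$ is good and $u/2$ is not. Assume that $n\ge2^{10}$ and $J:=u^{5/2}n\ge1$, so
that $u/2\ge n^{-1/2}$.

Divide $[u/2,u]$ into $N=\lceil2J\rceil\le3J$ intervals of equal length
$\delta$. Then $(\delta n)^{-2}\le36u^3$. On $B_u$, the nondecreasing
integer-valued function $X$ lies between $J/6$ and $J$ throughout $[u/2,u]$. It
is therefore constant on at least $N/2$ of the intervals. Summing
Lemma~\ref{lem:plateau} over the intervals gives
\[
\frac N2\cdot\frac J6\cdot\Pr[B_u]\le N\cdot O(rn\,u^{8/3}),
\]
so $\Pr[B_u]=O(ru^{1/6})$ with an absolute implied constant.

Fix $u_0\in(0,1)$ and put $u_i=2^{-i}u_0$. Let $\ell$ be the first index with
$u_\ell^{5/2}n<1$. For large $n$ we have $\ell\ge1$, and hence
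$u_\ell\ge n^{-2/5}/2$. If $u_0$ is good and none of the events $B_{u_i}$ with
$i<\ell$ occurs, then $u_\ell$ is good, which means that $X(u_\ell)=0$. By
Markov's inequality at $u_0$ and a geometric sum,
\[
\limsup\Pr\big[X(n^{-2/5}/2)>0\big]\le C_0u_0^{1/2}+O(ru_0^{1/6}).
\]
Let $u_0\to0$.
\end{proof}

\subsection{Locating the Thresholds}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:col}]
Fix one of the three problems. The function $\mu$ is nondecreasing, with
$\mu(0)=0$. Put $r^*=\sup\{r:\mu(r)=0\}$.

If $r<r^*$, choose $r'\in(r,r^*)$. Since $k\ge3$, Corollary~\ref{cor:pins}
supplies the hypothesis of Lemma~\ref{lem:repair}. Thus both the standard
formula and the AP formula are satisfiable with high probability.

If $r>r^*$, then $\mu(r)>0$. Changing one clause changes $X$ by at most one, so
the bounded differences inequality shows that $(X-\E X)/n\to0$ in probability.
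Hence $X\ge\mu(r)n/2$ with high probability in the standard model. By
Theorem~\ref{thm:energy}, the same holds in the AP model for $\SAT$ and $\NAE$.

The two conclusions about the standard model show that $r^*=r_k^\star$, and both
theorems follow.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:trivial}]
The number $t$ of clauses with $b=0$ converges in distribution to a Poisson
variable with mean $r$. Given $t$, the other clauses form an independent AP
formula with its last $t$ clauses deleted. The claim for $r>r_k^\star$ therefore
follows from Theorem~\ref{thm:main}.

For $r<r_k^\star$, the other clauses are satisfiable with high probability. In
$\COL$, a clause with $b=0$ is always violated. In $\NAE$, it is always violated
if its signs all agree, which has probability $2^{1-k}$, and it is never
violated otherwise. This gives the limits $e^{-r}$ and $\exp(-2^{1-k}r)$.

In $\SAT$, it is enough to make the first literal of each of the $t$ clauses
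true. For fixed $t$, these requirements can be coupled, with high probability,
to the $t$ earliest pins. Those pins arrive before level $n^{-2/5}/2$ with high
probability, so Lemma~\ref{lem:repair} gives the limit $1$.
\end{proof}

\subsection{Remarks on the Argument}

For standard $k$-SAT, the passage from $o(n)$ violated clauses to none in
\cite{OAI2,Pan} relies on a polynomial comparison between short clauses and
full clauses. Behind that comparison is the fact that a set of variables of
density $\alpha$ contains about an $\alpha^k$ fraction of all $k$-tuples.
Behrend's construction (see \cite{TV}) rules out any polynomial bound of this
kind for progressions. Lemma~\ref{lem:plateau} avoids the issue because it needs
only upper bounds on numbers of progressions.

For 2-coloring, the missing step is Lemma~\ref{lem:merge}, whose representation
\eqref{eq:gain} uses random signs. We do not prove that AP hypergraphs fail to
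be 2-colorable above $r_k^\COL$, or that their threshold is sharp. For $k=3$,
the first moment bound in \cite{Mit} excludes colorings at densities above
$\log_{4/3}2\approx2.41$.

\section{Conclusion}

For every fixed $k\ge3$, choosing the variables of each clause by double
hashing modulo a prime leaves the thresholds of $k$-SAT and $k$-NAE-SAT
unchanged. It also preserves 2-colorability below the standard threshold. The
main remaining question is whether colorings with arithmetic structure can
survive beyond that threshold. It would also be interesting to compare the
widths of the transitions in the two models, which our $o(n)$ estimates cannot
resolve.

\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:sets}]
Both parts use the following observation. In a uniform subset of $\Z_n$ of size
$pn$, the membership indicators of any bounded number of distinct points are
within $O(1/n)$, in total variation, of independent Bernoulli variables with
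mean $p$.

(a) The points $z+w\cdot h$ in the definition of the norm are distinct for all
but an $O(1/n)$ fraction of the pairs $(z,h)$. Each value of $g_A$ has mean zero
and absolute value at most $1/\delta$. The observation therefore gives
$\E\|g_A\|_{U^d}^{2^d}=O(1/n)$, and Jensen's inequality gives the claim.

(b) Let $\lambda_i$ be the $i$th marginal of $\lambda_Y$, and condition on
$y\in Y$. There are $n-1$ progressions with $y$ in position $i$. Each lies in $Y$
with probability $K^{1-k}+O(1/n)$. Two of them that meet only at $y$ both lie in
$Y$ with probability $K^{2-2k}+O(1/n)$, and each meets at most $k^2$ others
outside $y$. Thus $\lambda_i(y)-rK$ has conditional second moment $O(1/n)$. It
follows that
\[
\eta:=\sum_{i=1}^k\sum_{y\in Y}|\lambda_i(y)-rK|
\]
has mean $O(\sqrt n)$.

Now go through the pairs $(i,y)$ in turn. If the current $i$th marginal at $y$
exceeds $rK$, scale down the tuples with $y_i=y$ until it equals $rK$. Marginals
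only decrease, so the total mass removed is at most $\eta$. Let $d_i(y)\ge0$ be
the amount by which the resulting marginal falls short of $rK$. The total
$t=\sum_yd_i(y)$ is the same for every $i$, and $t\le2\eta$. If $t>0$, add the
measure $t^{1-k}\prod_id_i(y_i)$, which has mass $t$ and $i$th marginal $d_i$.
The resulting measure $\lambda'_Y$ has the required marginals, and
$\|\lambda_Y-\lambda'_Y\|_1\le3\eta$.
\end{proof}

\end{document}
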